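# Computing the density matrix with unknown Fermi level in a logarithmic number of matrix products

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating the Fermi level of a symmetric matrix is a minimization problem whose objective can be evaluated only inexactly, by an iteration made of matrix products. We study the total number of products that it requires in exact arithmetic. Let the matrix have order $K$, spectrum in $[-1,1]$, and a gap $g>0$ after a prescribed number of eigenvalues. A deterministic algorithm, which knows neither the position nor the size of the gap, finds a point in the gap and the density matrix to accuracy $\varepsilon\le 1/4$ with $O(\Psi)$ products, where $\Psi=\log(2/g)+\log\log(K/\varepsilon)$. Among methods built from products, linear combinations and traces, this order is optimal for $g\le1/3$, fillings between $1/3$ and $2/3$, and $\Psi$ up to a small multiple of $K^{1/4}$. By contrast, the standard second-order trace-correcting purification can need a number of products of order $\log K\,\log(1/g)$.

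**Key words:** inexact evaluations, density matrix, Fermi level, purification, elliptic functions, complexity.

## 1 Introduction

Let $A$ be a real symmetric $K\times K$ matrix with eigenvalues $-1\le\lambda_1\le\dots\le\lambda_K\le1$. Let $n\in\{1,\dots,K-1\}$ be the number of occupied states, and assume that the gap $g=\lambda_{n+1}-\lambda_n$ is positive. Our task is to approximate the density matrix, which solves

$$\text{Minimize }\operatorname{Tr}(AP)\ \text{ subject to } P=P^T=P^2,\ \operatorname{Tr}P=n. \tag{1}$$

This is the projector $P$ associated with the $n$ smallest eigenvalues. A point of $(\lambda_n,\lambda_{n+1})$ will be called a Fermi level. Throughout, $\log$ is the logarithm to base 2 and $\|\cdot\|$ is the spectral norm.

Write $\varphi(x)=(3x-x^3)/2$ and let $\varphi^J$ be its $J$-th iterate. For a trial level $x$, McWeeny's purification [10] gives

$$B_J(x)=\tfrac12\Big[I-\varphi^J\big(\tfrac12(A-xI)\big)\Big],\qquad f_J(x)=(\operatorname{Tr}B_J(x)-n)^2 .$$

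Every Fermi level minimizes $f=\lim_J f_J$, and an evaluation with accuracy level $J$ costs $2J$ matrix products.

Krejić and Martínez [9] asked how a function of this kind can be minimized while spending little on accurate evaluations. Problem (1), with a projected gradient form of purification [4], is the application of their Inexact Restoration method. They proved convergence and observed large savings. Bounds on numbers of iterations and evaluations came later [3]. These results do not say how much work the problem itself requires.

We answer that question in the following model. An *algorithm* is deterministic, receives $K$, $n$ and $\varepsilon$, and initially holds $I$ and $A$. A *product* multiplies two real linear combinations of the matrices held and adds the result to them. Linear combinations, the numbers $\operatorname{Tr}(UV)$ for held matrices $U,V$, scalar computations and branching are free. The output is a linear combination $B$ with $\|B-P\|\le\varepsilon$. Arithmetic is exact. Counting products is customary for purification methods [1, 13, 18].

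If the gap has been located, $O(\log(2/g)+\log\log(1/\varepsilon))$ products suffice, and much work has gone into the constant [17, 18]. Otherwise one may use bisection on eigenvalue counts, as in [4] and in the rigorous analysis of Sobczyk, Mladenović and Luisier [20]. Each trial then needs a new approximation of the step function. The $j$-th trial may have to resolve distances of order $2^{-j}$, so the resulting bound is quadratic in $\log(1/g)$, even when the accuracy is increased gradually.

The methods of Palser and Manolopoulos [15] and Niklasson [13] avoid the outer search. Logarithmic growth of their cost is observed on test spectra in [13], but we know of no corresponding worst-case theorem. Tridiagonal reduction [19] and stochastic Lanczos estimates [2] use operations outside our model. In convex optimization, Paing and Jacot [14] showed that minimization can be as cheap as one accurate evaluation when accuracy $\delta$ costs $\delta^{-\gamma}$ with $\gamma>2$. Here the cost is logarithmic in the resolution, so the last evaluation does not dominate the earlier ones.

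For $0<\varepsilon\le1/4$, put

$$\Psi=\log(2/g)+\log\log(K/\varepsilon).$$

We prove the following.

- Any prescribed eigenvalue can be computed to accuracy $\delta\le 1/2$ with $O(\log(1/\delta)+\log\log 4K)$ products, with no gap assumption (Theorem 2.1).
- Problem (1) can be solved with $O(\Psi)$ products, with no information about the gap (Theorem 3.1).
- Let $g\le1/3$ and $K/3\le n\le2K/3$. At least $\Psi-10$ products are necessary if $K\ge\max\{64,g^{-2},\log^2(1/\varepsilon)\}$ (Theorem 4.1). The order $\Psi$ remains necessary whenever $\Psi\le cK^{1/4}$, for a small absolute constant $c$ (Theorem 4.2).

For $\varepsilon\le1/K$, which is the scale of accuracy needed to control the trace, Theorem 4.1 holds even if the spectrum is given. In its range, therefore, the whole minimization has the same worst-case order of cost as one accurate computation of $B$ at a known minimizer.

The main difficulty is that the search needs many sharp step functions, and we can afford only a constant number of products for each. We build them from square waves of frequencies $3,9,27,\dots$. The Jacobi function $\operatorname{sn}$ with modulus near 1 is a sharp square wave, and its triplication formula triples the frequency without loss of sharpness. That formula contains an ill-conditioned division. However, triplication commutes with the Landen transformation, and this allows all the divisions to be replaced by one reciprocal, computed along a well-conditioned route.

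The elliptic identities are classical [5], and the use of such compositions to approximate the sign function is known from Zolotarev's functions [12]. Recovering many reciprocals from one is an idea of Montgomery [11]. To our knowledge, their combination for eigenvalue counting is new.

Section 2 presents the eigenvalue algorithm and Section 3 applies it to (1). Section 4 contains three families of hard matrices. Section 5 lists conclusions and open questions.

## 2 Eigenvalue location algorithm

In this section $X$ is a symmetric $K\times K$ matrix with spectrum in $[-1,1]$. Every matrix formed is a polynomial in $X$. We describe it by the corresponding polynomial in $x$, and all inequalities refer to $x\in[-1,1]$.

For $\kappa\in(0,1)$ define $\kappa^+=2\sqrt\kappa/(1+\kappa)\in(0,1)$ and

$$G_\kappa(p,q)=\big((1+\kappa)pq,\ q^2+\kappa p^2\big),\qquad T_\kappa(p,q)=\big(pN_\kappa(p,q),\ qD_\kappa(p,q)\big),$$

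where

$$N_\kappa=3q^8-4(1+\kappa^2)p^2q^6+6\kappa^2p^4q^4-\kappa^4p^8,$$
$$D_\kappa=q^8-6\kappa^2p^4q^4+4\kappa^2(1+\kappa^2)p^6q^2-3\kappa^4p^8 .$$

These maps act on the ratio $s=p/q$ by rational functions $\bar G_\kappa$ and $\bar T_\kappa$. The Gauss–Landen transformation and the triplication formula [5] state that

$$\bar G_\kappa(\operatorname{sn}(u,\kappa))=\operatorname{sn}((1+\kappa)u,\kappa^+),\qquad \bar T_\kappa(\operatorname{sn}(u,\kappa))=\operatorname{sn}(3u,\kappa). \tag{2}$$

The first algorithm produces $b$ square waves associated with the angle

$$\theta_\nu(x)=\frac{\pi(2-x)}{16}+\frac{\nu\pi}4 .$$

**Algorithm 2.1.** Given an integer $b\ge1$, $\eta\in(0,1/4]$ and $\nu\in\{0,\dots,7\}$, set

$$m_1=\lceil\log(2b+3)\rceil,\qquad m_2=\lceil\log(9\ln(4/\eta))\rceil,\qquad m=m_1+m_2 .$$

Let $\kappa_0=2^{-2^{m_1}}$, $\kappa_{i+1}=\kappa_i^+$, and $\Gamma=G_{\kappa_{m-1}}\circ\dots\circ G_{\kappa_0}$.

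**Step 1.** Let $s$ be $1-\kappa_0^2$ times the Taylor polynomial of $\sin\theta_\nu(x)$ at $0$ of degree $2^{m_1}$.

**Step 2.** (Sharpen, then triple) Compute $(p_0,q_0)=\Gamma(s,1)$ and $(p_{j+1},q_{j+1})=T_{\kappa_m}(p_j,q_j)$ for $0\le j<b$.

**Step 3.** (Triple, then sharpen) Start again from $(p,q)=(s,1)$, with $R=1$. Apply $T_{\kappa_0}$ to the pair $b$ times, and then apply $G_{\kappa_0},\dots,G_{\kappa_{m-1}}$. After each map $T$ replace $R$ by $R^9$, and after each map $G$ replace it by $R^2/2$. Follow each replacement by ten Newton steps $R\leftarrow R(2-qR)$ with the current $q$. At the end take $\lceil\log\log(2/\eta)\rceil$ further Newton steps, and call the result $R_b$.

**Step 4.** (Recover the reciprocals) For $j=b-1,\dots,1$ set $R_j=R_{j+1}D_{\kappa_m}(p_j,q_j)$. Return $w_{j,\nu}=(1+R_jp_j)/2$ for $1\le j\le b$.

Step 2 yields the numerators and denominators of all the waves. Step 3 reaches the last pair by another route, on which each reciprocal predicts the next within a constant factor. The first lemma shows that the two routes meet.

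**Lemma 2.1.** *Let $\kappa\in(0,1)$.*

(i) *$T_{\kappa^+}\circ G_\kappa=G_\kappa\circ T_\kappa$.*

(ii) *Both maps preserve the set $\{q>0,\ |p|\le q\}$. On it, the second component of $G_\kappa$ lies in $[q^2,(1+\kappa)q^2]$, and that of $T_\kappa$ lies in $[(1-\kappa^2)^2q^9,q^9]$.*

(iii) *$|\bar T_\kappa(s)-(3s-4s^3)|\le5\kappa^2$ for $|s|\le1$.*

*Proof.* By (2), the two sides of (i) induce the same rational function. In a period parallelogram of $\operatorname{sn}u$, the functions $\operatorname{sn}u$ and $\operatorname{sn}3u$ take each value 2 and 18 times, respectively. So $\bar T_\kappa$ has degree 9, and the common rational function has degree 18. Each side of (i) is a pair of forms of degree 18 representing this function, and is therefore in lowest terms. Hence the two sides differ by a constant factor. Both fix $(0,1)$, so the factor is 1.

By (2), $\bar G_\kappa$ and $\bar T_\kappa$ map $[-1,1]$ into itself. Moreover,

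$$\frac{d}{ds}D_\kappa(s,1)=-24\kappa^2s^3(1-s^2)(1-\kappa^2s^2).$$

Thus the even function $D_\kappa(s,1)$ decreases on $[0,1]$ from $1$ to $(1-\kappa^2)^2$. This gives (ii).

For (iii), we have $|sN_\kappa(s,1)-(3s-4s^3)|\le3\kappa^2$ and

$$|\bar T_\kappa(s)-sN_\kappa(s,1)|=|\bar T_\kappa(s)|\,(1-D_\kappa(s,1))\le2\kappa^2. \qquad\square$$

**Lemma 2.2.** *Algorithm 2.1 uses $O(b+\log\log(1/\eta))$ products. For $1\le j\le b$ we have $0\le w_{j,\nu}\le1$ and*

$$w_{j,\nu}\ge1-\eta\ \text{ where }\sin(3^j\theta_\nu)\ge\tfrac16,\qquad w_{j,\nu}\le\eta\ \text{ where }\sin(3^j\theta_\nu)\le-\tfrac16 .$$

*Proof.* Step 1 costs at most $2^{m_1}\le4b+6$ products, and each map or Newton step costs $O(1)$. The count follows. By Lemma 2.1(i),

$$(p_j,q_j)=\Gamma\big(T_{\kappa_0}^j(s,1)\big),\qquad 0\le j\le b. \tag{3}$$

We first estimate $p_j/q_j$. The Taylor remainder is at most $(\pi/16)^{2^{m_1}}\le\kappa_0^2$. Hence $|s|\le1$ and $|s-\sin\theta_\nu|\le2\kappa_0^2$. Put $s_j=\bar T_{\kappa_0}^j(s)$ and $e_j=|s_j-\sin(3^j\theta_\nu)|$. The polynomial $3s-4s^3$ is 9-Lipschitz on $[-1,1]$, so Lemma 2.1(iii) gives $e_{j+1}\le9e_j+5\kappa_0^2$. Therefore

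$$e_j\le3\cdot9^b\kappa_0^2\le1/12 .$$

Suppose that $\sin(3^j\theta_\nu)\ge1/6$, so that $s_j\ge1/12$. We follow this ratio through $\Gamma$. If $t\in[0,1]$ is its current value and $\kappa$ the current modulus, put $\tau=\sqrt\kappa\,t$. We have $\bar G_\kappa(t)\ge t$ and $\kappa^+\ge\sqrt\kappa$. After $m_1$ maps, therefore, $\kappa\ge1/2$ and $\tau\ge1/17$. Each further map replaces $\tau$ by

$$\sqrt{\kappa^+}\,\bar G_\kappa(t)\ \ge\ \kappa^+\bar G_\kappa(t)=\frac{2\tau}{1+\tau^2}=\tanh(2\operatorname{artanh}\tau).$$

Consequently $p_j/q_j\ge\tanh(2^{m_2}/17)\ge1-\eta/2$. Since $\bar G_\kappa$ is odd, $p_j/q_j\le-1+\eta/2$ where $\sin(3^j\theta_\nu)\le-1/6$. Everywhere, $|p_j/q_j|\le1$.

Next we show that Step 3 maintains $1/2\le qR\le1$. If this holds before a map is applied, then Lemma 2.1(ii) gives $2^{-10}\le qR\le1$ after the replacement of $R$. A Newton step squares $1-qR$, and $(1-2^{-10})^{1024}<1/2$, so ten steps restore the inequality. By (3) the final $q$ is $q_b$. The last Newton steps give $1-\eta/2\le q_bR_b\le1$.

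Finally, $q_{j+1}=q_jD_{\kappa_m}(p_j,q_j)$ implies $q_jR_j=q_{j+1}R_{j+1}$. Hence $R_jp_j=(q_bR_b)\,p_j/q_j$, and the assertions follow. $\square$

We now turn waves into steps. Let $\sigma_j=3^{-j}$ and consider the nested grids $Z_j=2+4\sigma_j\mathbb Z$. For $j\ge1$ and $c=2+4l\sigma_j\in Z_j$, choose $\nu$ with $3^j\nu\equiv l\pmod 8$ and write $W_{j,c}=w_{j,\nu}$. Then

$$\sin(3^j\theta_\nu(x))=\sin\frac{\pi(c-x)}{16\sigma_j}.$$

Since $\sin(\pi/16)>1/6$, Lemma 2.2 gives

$$W_{j,c}\ge1-\eta\ \text{ if }\sigma_j\le c-x\le15\sigma_j,\qquad W_{j,c}\le\eta\ \text{ if }\sigma_j\le x-c\le15\sigma_j. \tag{4}$$

For $c\in Z_0$, let $H_{0,c}$ be the constant $0$ if $c<0$ and the constant $1$ if $c>0$. For $j\ge 1$ and $c\in Z_j$, let $c^-$ and $c^+$ be the nearest points of $Z_{j-1}$ strictly to the left and right of $c$, and define

$$H_{j,c}=W_{j,c}\,H_{j-1,c^+}+(1-W_{j,c})\,H_{j-1,c^-}. \tag{5}$$

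The search computes only eight of these functions at each level.

**Algorithm 2.2.** Given $X$, $i\in\{1,\dots,K\}$ and an integer $b\ge1$, set $\eta=1/(4bK)$ and $c_0=2$.

**Step 1.** Run Algorithm 2.1 for $\nu=0,\dots,7$.

**Step 2.** For $j=1,\dots,b$, put $y_l=c_{j-1}+4l\sigma_j$ and compute $H_{j,y_l}(X)$ for $-5\le l\le2$ by (5). Let $c_j$ be the smallest of $y_{-3},\dots,y_1$ that passes the test

$$\operatorname{Tr}H_{j,y_l}(X)\ge i-\tfrac12. \tag{6}$$

**Step 3.** Return the point of $[-1,1]$ nearest to $c_b-2\sigma_b$.

**Lemma 2.3.** *For $0\le j\le b$ and $c\in Z_j$ we have $0\le H_{j,c}\le1$ and*

$$H_{j,c}\ge1-j\eta\ \text{ if }x\le c-\sigma_j,\qquad H_{j,c}\le j\eta\ \text{ if }x\ge c+\sigma_j .$$

*Proof.* The case $j=0$ holds because $|c|\ge2$. Assume the claim for $j-1$. Formula (5) is a convex combination, so $0\le H_{j,c}\le1$. Both $c-c^-$ and $c^+-c$ lie in $[4\sigma_j,12\sigma_j]$.

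Let $x\le c-\sigma_j$. Then $x\le c^+-\sigma_{j-1}$, so $H_{j-1,c^+}\ge1-(j-1)\eta$. If $x\ge c-15\sigma_j$, then (4) gives $H_{j,c}\ge(1-\eta)(1-(j-1)\eta)\ge1-j\eta$. Otherwise $x\le c^--\sigma_{j-1}$, and both functions combined in (5) are at least $1-(j-1)\eta$. The case $x\ge c+\sigma_j$ is symmetric. $\square$

**Theorem 2.1.** *For every symmetric $X$ with spectrum in $[-1,1]$, Algorithm 2.2 is well defined and returns $\lambda_i(X)$ with error less than $3^{1-b}$. It uses $O(b+\log\log4K)$ products.*

*Proof.* Write $\lambda=\lambda_i(X)$. Lemma 2.3 and $Kb\eta=1/4$ give

$$\lambda\le c-\sigma_j\ \Rightarrow\ \operatorname{Tr}H_{j,c}(X)\ge i-\tfrac14,\qquad \lambda\ge c+\sigma_j\ \Rightarrow\ \operatorname{Tr}H_{j,c}(X)\le i-\tfrac34. \tag{7}$$

We prove by induction that $c_j-5\sigma_j<\lambda<c_j+\sigma_j$, and that $H_{j,c}(X)$ is available at the four points $c=c_j+4l\sigma_j$, $-2\le l\le1$. This is clear for $j=0$.

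At level $j$, the four points inherited from level $j-1$ are $y_{-6},y_{-3},y_0,y_3$. So (5) can be evaluated at $y_{-5},\dots,y_2$. The induction hypothesis reads $y_{-4}+\sigma_j<\lambda<y_1-\sigma_j$. By (7), $y_{-4}$ fails (6) and $y_1$ passes. Thus $c_j=y_l$ exists, $y_l$ passes, and $y_{l-1}$ fails. Using (7) again,

$$c_j-5\sigma_j=y_{l-1}-\sigma_j<\lambda<c_j+\sigma_j .$$

The points $y_{l-2},\dots,y_{l+1}$ are among those computed, which completes the induction.

The final error is less than $3\sigma_b$. Step 2 costs $O(b)$ products, and Lemma 2.2 bounds the cost of Step 1. $\square$

**Remark.** Algorithm 2.2 does not depend on extracting an unlimited number of digits from a trace. By (7), errors smaller than $1/4$ in the traces are harmless. Its coefficients are also bounded by an absolute constant, and its intermediate matrices are polynomially bounded in $1/\eta$, as we now check.

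During the first $b$ maps of Step 3 of Algorithm 2.1, Lemma 2.1(ii) gives $|\ln q|\le9^b\kappa_0^2\le2^{-m_1}$. From $\kappa^+\le2\sqrt\kappa$ we get $\kappa_i\le4\cdot2^{-2^{m_1-i}}$. By Lemma 2.1(ii) and (3), every denominator on either route satisfies

$$|\ln q|\le2^{m_2}+\sum_{i<m}2^{m-1-i}\kappa_i=O(2^{m_2})=O(\log(1/\eta)).$$

So all intermediate norms are at most $\eta^{-O(1)}$, and each operation magnifies existing errors by at most such a factor while they remain below 1. For the value $b=O(\log\log4K)$ used below, the conclusion of Theorem 2.1 survives an error of norm $K^{-C\log\log4K}$ in every matrix operation, for a large enough absolute constant $C$.

## 3 Application to the density matrix

The algorithm for (1) alternates between locating the two eigenvalues that bound the gap and magnifying the region that contains them. The magnifying map is increasing, so it leaves the solution of (1) unchanged.

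**Algorithm 3.1.** Given $A$, $n$ and $\varepsilon\in(0,1/4]$, set $b=\lceil\log\log4K\rceil+5$ and $\delta=3^{1-b}$. Let $J$ be the largest integer with $(3/2)^J\le1/(4\delta)$. Set $X_0=A$ and $k\leftarrow0$.

**Step 1.** (Location phase) Compute estimates $\alpha$ of $\lambda_n(X_k)$ and $\beta$ of $\lambda_{n+1}(X_k)$ by Algorithm 2.2. Put $\mu=(\alpha+\beta)/2$ and $Y=(X_k-\mu I)/2$.

**Step 2.** (Final purification) If $\beta-\alpha\ge4\delta$, return

$$B=\tfrac12\big(I-\varphi^{J'}(Y)\big),\qquad J'=\lceil\log(4\delta^{-2}\ln(1/\varepsilon))\rceil .$$

**Step 3.** (Magnification phase) Set $X_{k+1}=\varphi^J(Y)$ and $k\leftarrow k+1$, and return to Step 1.

**Lemma 3.1.** *The map $\varphi$ is an odd increasing bijection of $[-1,1]$. For every integer $r\ge0$,*

$$1-|\varphi^r(x)|\le\exp(-2^rx^2)\qquad(|x|\le1).$$

*Moreover, $(\varphi^J)'(x)\ge2/(15\delta)$ for $|x|\le2\delta$.*

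*Proof.* The first statement follows from $\varphi'(x)=\frac32(1-x^2)$. The inequality follows by iterating

$$1-\varphi(x)^2=(1-x^2)^2(1-x^2/4)\le(1-x^2)^2 .$$

If $|x|\le2\delta$ and $l<J$, then $|\varphi^l(x)|\le(3/2)^l|x|\le\frac12(2/3)^{J-l}$. Hence $\sum_{l<J}\varphi^l(x)^2\le1/5$. Since $(3/2)^J>1/(6\delta)$,

$$(\varphi^J)'(x)=(3/2)^J\prod_{l<J}\big(1-\varphi^l(x)^2\big)\ge\frac45\cdot\frac1{6\delta}. \qquad\square$$

**Theorem 3.1.** *Let $A$ be symmetric with spectrum in $[-1,1]$ and $g=\lambda_{n+1}-\lambda_n>0$, and let $0<\varepsilon\le1/4$. Algorithm 3.1 stops after*

$$O\big(\log(2/g)+\log\log(K/\varepsilon)\big)$$

*products and returns $B$ with $\|B-P\|\le\varepsilon$. A Fermi level is obtained without further products.*

*Proof.* Each $X_k$ and each $Y$ is the image of $A$ under a strictly increasing polynomial map of $[-1,1]$ into itself. For each of them, therefore, $P$ is the projector associated with the $n$ smallest eigenvalues. Put $g_k=\lambda_{n+1}(X_k)-\lambda_n(X_k)$. By Theorem 2.1, the errors of $\alpha$ and $\beta$ are less than $\delta$.

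Suppose that $\beta-\alpha\ge4\delta$. Then $\lambda_n(Y)\le-\delta/2$ and $\lambda_{n+1}(Y)\ge\delta/2$, so Lemma 3.1 gives $\|B-P\|\le\varepsilon$. The known increasing polynomial that carries $A$ to $Y$ has one zero in $[-1,1]$, and this zero is a Fermi level.

Suppose instead that $\beta-\alpha<4\delta$. Then

$$\mu-3\delta<\lambda_n(X_k)\le\lambda_{n+1}(X_k)<\mu+3\delta ,$$

so the corresponding eigenvalues of $Y$ lie in $[-2\delta,2\delta]$. By Lemma 3.1 and $b\ge7$,

$$g_{k+1}\ge\frac{g_k}{15\delta}=\frac{3^b}{45}\,g_k\ge3^{b/2}g_k .$$

Since $g_k\le2$, Step 3 is executed at most $2\log(2/g)/b$ times.

Each execution of Step 1 or Step 3 costs $O(b)$ products, and Step 2 costs $O(b+\log\log(1/\varepsilon))$. The total is $O(\log(2/g)+b+\log\log(1/\varepsilon))=O(\Psi)$. $\square$

The output has spectrum in $[0,1]$ and commutes with $P$, so $\|B^2-B\|\le\varepsilon$ and $|\operatorname{Tr}B-n|\le K\varepsilon$. These are the two quantities in the stopping test of [9]. Replacing $\varepsilon$ by $\varepsilon/K$ increases $\Psi$ by at most 1.

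**Remark.** A simpler variant fixes $\delta=3^{-6}$ and performs Step 1 by counting eigenvalues with iterates of $\varphi$ at a fixed set of trial points. By Lemma 3.1, each location phase then costs $O(\log\log4K)$ products, and this factor multiplies $\log(2/g)$ in the total. Section 2 is what turns that product of logarithms into a sum.

## 4 Worst-case examples

In this section $g$ is a prescribed lower bound for the gap, and $\Psi$ is computed with this value. An algorithm is *correct* if it solves (1) to accuracy $\varepsilon$ for all symmetric matrices of order $K$ with spectrum in $[-1,1]$ and gap at least $g$. It may depend on $g$.

After $M$ products, every matrix held is a polynomial in $A$ of degree at most $2^M$. Hence the run up to that point is determined by the power sums $\operatorname{Tr}A^l$, $l\le2^{M+1}$.

### Family A: spectra with equal power sums

This family combines a construction of Prouhet–Tarry–Escott type with Chebyshev polynomials. Matching moments is a familiar way to limit spectrum estimation; see [8].

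**Theorem 4.1.** *Let $0<g\le1/3$, $0<\varepsilon\le1/4$, $K\ge\max\{64,g^{-2},\log^2(1/\varepsilon)\}$, and $K/3\le n\le2K/3$. Every correct algorithm uses at least $\Psi-10$ products on some input. If $\varepsilon\le1/K$, there is one input on which this many are needed even when its spectrum is given.*

*Proof.* Let $V=\max\{K,1/\varepsilon\}$ and $d=\lfloor\frac16\log V\rfloor\ge1$. Let $h$ be the largest odd integer not exceeding $1/(3g)$. Then

$$\frac1{9g}\le h\le\frac{\sqrt K}3,\qquad d\ge\frac{\log(K/\varepsilon)}{24}.$$

It suffices to prove $2^{M+1}\ge hd$ for the worst-case number $M$ of products, because $\log(hd)-1\ge\Psi-10$.

For a polynomial $p$ of degree less than $d$, Newton's forward difference formula gives

$$p(0)=\sum_{i<d}\binom{-d}{i}\Delta^ip(d)=\sum_{l=d}^{2d-1}a_lp(l).$$

The $a_l$ are integers independent of $p$, and $\sum|a_l|\le\sum_{i<d}2^{d+i-1}2^i\le8^d/6$. Move the terms with negative coefficients to the left, and rescale the nodes by $l\mapsto(2l-d)/(3d)$. We obtain multisets $S_1,S_2$ of equal size, at most $8^d/6$, whose power sums of order less than $d$ agree. The multiset $S_1$ contains $-1/3$ once. All other elements of both lie in $[1/3,1)$.

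Let $C(x)=\sin(h\arcsin x)$, which is a Chebyshev polynomial of degree $h$ up to sign. Replace each element $y$ of $S_1,S_2$ by the $h$ roots of $C(x)=y$, obtaining $S_1',S_2'\subset(-1,1)$. These have the following properties.

(a) Their common size is at most $h8^d/6\le V/18$.

(b) Their power sums of order less than $hd$ agree. Indeed, $\sum_{C(x)=y}x^l$ is a polynomial in $y$, and its degree is at most $l/h$ because the roots are $O(|y|^{1/h})$ as $y\to\infty$.

(c) Every element has modulus at least $1/(3h)\ge g$, because $|C(x)|\le h|x|$.

(d) $S_1'$ has exactly one more negative element than $S_2'$. Indeed, $C(x)=y$ has $(h+1)/2$ negative roots if $y<0$, and $(h-1)/2$ if $y>0$.

Suppose that $\varepsilon>1/K$, so that $V=K$. Add to both multisets the point $0$ and the same copies of $\pm1$, so that they have $K$ elements and the first has exactly $n$ negative ones. This is possible by (a). The point $0$ is $\lambda_{n+1}$ in the first spectrum and $\lambda_n$ in the second, and both gaps are at least $g$. If $2^{M+1}<hd$, then by (b) the algorithm returns the same polynomial $p$ for both. This requires $|p(0)|\le1/4$ and $|p(0)-1|\le1/4$, a contradiction.

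Suppose that $\varepsilon\le1/K$, so that $V=1/\varepsilon$. The two multisets contain at most $h(d+1)\le K/9$ distinct points. Take these as eigenvalues of $A$, and add copies of $\pm1$ so that there are $K$ eigenvalues, $n$ of them negative. If $\|p(A)-P\|\le\varepsilon$, then (a) and (d) give

$$\sum_{x\in S_1'}p(x)-\sum_{x\in S_2'}p(x)\ge1-\frac{2\varepsilon V}{18}>0 .$$

By (b), $2^M\ge\deg p\ge hd$. $\square$

### Family B: spectra accumulating at the gap

The next theorem allows gaps as small as $2^{-c'K^{1/4}}$. It uses two published facts.

- For $N\ge t$, any $N$ real polynomials of degree at most $D$ in $t$ variables have at most $(8eDN/t)^t$ sign patterns. This is Warren's bound in the form given in [6].
- For a family of sets of Vapnik–Chervonenkis dimension $v\ge1$, every finite set $F$ has a subset of $O(v)$ points that meets each member containing more than a third of $F$ [7].

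**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. If $0<g\le1/3$, $0<\varepsilon\le1/4$, $K/3\le n\le2K/3$ and $\Psi\le cK^{1/4}$, then every correct algorithm uses at least $c\Psi-C$ products on some input.*

*Proof.* Let $M_0=\lceil\Psi\rceil$ and $L=\lfloor\log(1/g)\rfloor$. The polynomials $p$ computable with at most $M_0$ products are described by $O(M_0^2)$ coefficients. Each value $p(x)$ has degree at most $2^{M_0+1}$ in these coefficients. By the first fact, the sets $\{x:|p(x)|>\varepsilon\}$ form a family of dimension $O(M_0^3)$.

Each of these sets is a union of at most $2^{M_0}+1$ intervals. Apply the second fact to a sufficiently fine uniform grid in $I_l=[2^{-l-1},2^{-l}]$, for $0\le l<L$. We obtain $O(M_0^3)$ points of $I_l$ such that, if $|p|\le\varepsilon$ at these points, then $|p|\le\varepsilon$ on at least half of $I_l$.

For small $c$ there are at most $K/3$ points in all. Let the spectrum of $A$ consist of these points, $n$ copies of $0$, and copies of $1$. Its gap is at least $2^{-L}\ge g$. If the algorithm uses more than $M_0$ products on $A$, we are done. Otherwise it returns $p(A)$ after $M\le M_0$ products. Define

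$$u(z)=\max\{0,\ln(|p(z)|/\varepsilon)\},\qquad U(r)=\max_{|z|\le r}u(z).$$

The function $u$ is subharmonic on $\mathbb C$ and vanishes on at least half of each $I_l$. Also $u(0)\ge\ln((1-\varepsilon)/\varepsilon)\ge\frac12\ln(1/\varepsilon)$.

We claim that, for an absolute constant $\omega\in(0,1)$,

$$U(r)\le(1-\omega)U(2r)\qquad(r=2^{-l},\ 0\le l<L). \tag{8}$$

Rescale to $r=1$. Then $u$ vanishes on a subset of $[1/2,1]$ of measure at least $1/4$. The Poisson kernel of the upper half-disc of radius 2 has a positive lower bound for boundary points in $[1/2,1]$ and interior points with $|z|\le3/2$, $\operatorname{Im}z\ge1/4$. The lower half-disc is symmetric. Hence, for an absolute $\omega>0$, we have $u\le(1-3\omega)U(2)$ on $\{|z|\le3/2,\ |\operatorname{Im}z|\ge1/4\}$. This region covers at least a third of any disc of radius $1/2$ centered in the unit disc. The sub-mean value inequality gives (8).

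Since $\deg p\le2^M$, we have $U(2)\le U(1)+2^M\ln2$. With (8) for $r=1$, this gives $U(2)\le2^M/\omega$. Iterating (8),

$$\tfrac12\ln(1/\varepsilon)\le u(0)\le(1-\omega)^L\,2^M/\omega .$$

Thus $M\ge L\log\frac1{1-\omega}+\log\log(1/\varepsilon)-O(1)$.

The algorithm is also correct for gap $1/3$ and accuracy $1/4$, and $K\ge64$ if $c$ is small. By Theorem 4.1 it uses at least $\log\log K-10$ products on some input. The larger of the two bounds is at least $c\Psi-C$ for suitable constants. $\square$

Some upper restriction on $\Psi$ is unavoidable. With $O(\sqrt K)$ products one can write every $\operatorname{Tr}A^l$, $l\le K$, in the form $\operatorname{Tr}(UV)$, and so determine the spectrum. The Paterson–Stockmeyer method [16] then evaluates an interpolating polynomial that equals $P$, with $O(\sqrt K)$ more products.

### Family C: a cluster next to the gap

The second-order trace-correcting method of [13], known as SP2, starts from $B=(I-A)/2$. It replaces $B$ by $B^2$ if $\operatorname{Tr}B>n$ (a *squaring*), and by $2B-B^2$ otherwise (a *raising*). It does not attain the bound of Theorem 3.1.

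**Theorem 4.3.** *Let $n\ge65$, $K\ge n+2$ and $0<g\le1/32$. There is a matrix with extreme eigenvalues $\pm1$ and gap $g$ on which SP2 uses at least*

$$\log\frac1{32g}\cdot\log\frac{n-1}{32}$$

*products before $\|B-P\|<1/2$.*

*Proof.* Put $Q=n-1$. Let the initial $B$ have the occupied eigenvalues $1$ (once) and $e^{-y}=2/3$ ($Q$ times). Let its unoccupied eigenvalues be $e^{-z}=2/3-g/2$ (once) and $0$. The values 0 and 1 stay fixed, so at every iteration

$$\operatorname{Tr}B-n=e^{-z}-Q(1-e^{-y}).$$

Initially $y\le1/2$, $z\le\ln2$, and $\Phi:=\ln(z/y)\le3g$.

A squaring doubles $y$ and $z$, and preserves $\Phi$. It occurs only if $Q(1-e^{-y})\le1$, which implies $y\le2/Q$.

A raising applies $\psi(y)=y-\ln(2-e^{-y})\le y$ to both variables. The derivative $\psi'(y)=2(1-e^{-y})/(2-e^{-y})$ is concave, vanishes at 0, and is at most $2y$. Hence $\psi(y)\le y^2$ and $y\psi'(y)\le2\psi(y)$. The latter inequality shows that a raising at most doubles $\Phi$.

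While $y>4/Q$ only raisings occur. There are at most $r_0=\lceil\log\log Q\rceil$ of these initial steps, and during them $z\le\ln2$. From then on $y\le4/Q$.

Put $r_1=\lfloor\log(\ln(Q/6)/(3g))\rfloor$. As long as at most $r_1$ raisings have occurred, $z/y\le Q/6$, so $z\le2/3$ after the initial steps. Throughout this period $e^{-z}\ge1/2$. Therefore $\|B-P\|\ge1/2$, and a raising requires $y\ge1/(2Q)$.

Each raising with index in $(r_0,r_1]$ leaves $y\le16/Q^2$. It must be followed by at least $\log(Q/32)$ squarings. Finally, $\ln(Q/6)\ge\frac38\log Q$ for $Q\ge64$, which gives $r_1-r_0\ge\log(1/g)-5$. $\square$

At half filling and with $g=1/K$, SP2 thus needs at least a constant times $\log^2K$ products on this family. For fixed $\varepsilon$, Algorithm 3.1 needs $O(\log K)$. This is compatible with the experiments of [13], which use other spectra.

## 5 Conclusions

We studied the total work of the minimization problem with inexact evaluations that motivates [9]. In exact arithmetic, the Fermi level and the density matrix can be computed with $O(\log(2/g)+\log\log(K/\varepsilon))$ matrix products. Under the hypotheses of Theorem 4.1 or 4.2, no method built from products, linear combinations and traces improves this order. The saving comes from sharing the cost of accuracy among many trial points.

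The results concern complexity, and we report no experiments. The constants in Algorithm 2.1 are large, and our estimate of the precision it needs exceeds double precision for realistic orders. We have given neither a floating point analysis of all of Algorithm 3.1 nor an analysis of the sparsity truncation used in [4, 9]. It remains open whether the optimal order can be reached with intermediate matrices of bounded norm, and what the complexity is when $\Psi$ lies between $K^{1/4}$ and $K^{1/2}$.
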